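# On the Tractability of Model Reprogramming: A Simplex Dichotomy for Affine Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard-label reprogramming wrapper adds a learned prompt to the input of a frozen classifier and relabels the predicted class. Recent work bounds the samples needed to learn a wrapper, provided that empirical risk can be minimized. We ask for which sources and prompt masks a good wrapper can be *found*, and answer for every non-degenerate affine source. The answer depends only on the gradients of the $K$ source scores with respect to the prompt. ① If the distinct gradients are the vertices of a simplex, the prompt and the relabeling can be learned jointly in polynomial time, using recent algorithms for mean-payoff games. The learner attains error $\eta+\varepsilon$ under multiclass Massart noise of rate $\eta$. When the approximation error is zero, it also distills any teacher into one wrapper, losing at most $\varepsilon$. ② For every other source and mask, noiseless learning is as hard as finding a clique of size $\lfloor r/8\rfloor$, where $r$ is the affine dimension of the gradients. Under the randomized Exponential Time Hypothesis, the optimal running-time exponent is then $\Theta(r)$. For a generic source, the exponent thus grows linearly with the number of prompt parameters up to $K-2$, and falls to an absolute constant at $K-1$.

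## 1 Introduction

*Model reprogramming* (MR) reuses a frozen classifier by learning an input transformation and a map from source labels to target labels [1]. Ye, Chen and Liu [2] showed that the sample complexity of this wrapper is controlled by a reachability term and a relabeling term. For additive prompts on affine or ReLU sources, their bound increases with the number $p$ of prompt parameters.

**Gap.** These guarantees concern an approximate empirical risk minimizer, and do not say how to compute one. Practical methods alternate between prompt and label-map updates [3]. Prompt search is NP-hard for transformers built from a satisfiability instance [4], but this does not tell us whether a *given* model is hard to reprogram. We study the affine sources of [2, Corollary 3] and ask:

① For which sources and masks can the prompt and the relabeling be learned efficiently, even from noisy labels?

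② How much time do the remaining sources and masks require?

**Answer to ①.** Call a mask *simplicial* if the distinct prompt gradients of the source scores are affinely independent. For these masks we give a polynomial-time learner that outputs a single wrapper (Theorem 1). Its guarantee holds for every target distribution, and covers Massart noise, distillation and agnostic approximation (Corollary 1).

On such masks, wrappers are essentially tropical linear classifiers [5]. Tropical separation and regression problems are known to reduce to mean-payoff games [6–8], so the noiseless case is an expected consequence of the new game algorithms. Our contribution here is noise tolerance. For ordinary binary halfspaces, error $\eta+\varepsilon$ is due to [9], and proper learning and distillation are due to [10]. Those methods use convex surrogates in the weight vector, whereas even the set of error-free prompts can be non-convex. We instead use the losing side of a game to correct an estimate of the label posterior. The correction step is the standard one from multicalibration [11, 12].

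**Answer to ②.** For every non-degenerate affine source and every non-simplicial mask, we reduce Clique to fitting noiseless binary labels (Theorem 2). The graph is encoded entirely in the target data. This determines the running-time exponent of each such source up to a constant factor (Corollary 2).

The closest earlier idea is that max-closed constraints form a maximal tractable class on finite domains [13]. There, an added relation may be applied arbitrarily often. A mask may supply only one linear equation, once, with coefficients that we cannot choose. We show that this suffices, in part by adapting digit extraction [14].

**Contribution.** To our knowledge, this is the first source-by-source classification of the computational cost of MR, and the first efficient proper learner for tropical classifiers under Massart noise.

## 2 Reprogramming an Affine Source

### 2.1 Wrappers as score shifts

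The source has $K\ge2$ labels and scores $s(x)=Ax+b$ on $\mathbb R^d$. It predicts the first label of maximal score. A mask $M\in\mathbb Q^{d\times p}$ defines the input transformations $x\mapsto x+M\theta$ for $\theta\in\mathbb R^p$. Every output mapping $h:[K]\to[K_{\rm T}]$ is allowed.

Adding a constant to all scores changes no prediction, so prompts act through the space of *shifts*
$$V=\{AM\theta+c\mathbf 1:\theta\in\mathbb R^p,\ c\in\mathbb R\}.$$
A prompt is recovered from its shift by solving a linear system. Let $\kappa_v(x)$ be the first maximizer of $s(x)+v$. The wrapper class is
$$\mathcal F_{\rm MR}=\{h\circ\kappa_v: v\in V,\ h:[K]\to[K_{\rm T}]\}.$$

For a target distribution, write
$$R(f)=\Pr(f(X)\ne Y),\qquad \pi_y(x)=\Pr(Y=y\mid X=x),\qquad \nu(x)=1-\max_y\pi_y(x).$$
The Bayes risk is $\mathbb E\nu(X)$. As in [2], the approximation error is $a_{\rm MR}=\inf_{f\in\mathcal F_{\rm MR}}R(f)-\mathbb E\nu(X)$.

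### 2.2 Prompt rank and simplicial masks

**Definition 1.** The *prompt rank* $r$ is the dimension of the affine hull of the rows of $AM$. The mask is *simplicial* if $AM$ has exactly $r+1$ distinct rows. The source is *non-degenerate* if the rows of $A$ are affinely independent.

A *block* is a maximal set of labels sharing a row of $AM$. For a simplicial mask, $V$ consists of all vectors that are constant on blocks. We number the labels so that blocks are intervals, which only fixes a tie-breaking convention.

Non-degeneracy holds for generic $A$ when $d\ge K-1$. It means that every vector is a score vector up to an additive constant. We need it only for the lower bound.

### 2.3 Proper learners and game solvers

A *proper learner* receives rational $A,b,M$ and i.i.d. examples of bit length at most $\ell$, and returns a member of $\mathcal F_{\rm MR}$. Polynomial time includes polynomial dependence on $\ell$, $K_{\rm T}$ and the encoding length of $(A,b,M)$.

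A *max-atom system* is a finite set of inequalities $z_i\le\max(z_j,z_k)+c$, with real unknowns and binary-encoded integer constants.

**Fact 1.** *Solvability of max-atom systems can be decided in polynomial time.*

This problem is polynomial-time equivalent to solving mean-payoff games [6, 15, 16]. By [17, Theorem 1], a mean-payoff game of size $n$ with $k$ random vertices can be solved in $n^{O(2^k)}$ operations, on numbers of polynomial length for fixed $k$. We use $k=0$; see also [18].

These game algorithms are recent preprints, and we call them only as an oracle. The earlier algorithm of [19] would give our positive results in quasi-polynomial time. Our lower bounds do not use Fact 1.

## 3 Polynomial-Time Learning on Simplicial Masks

We now answer question ①. The mask is simplicial throughout this section. Proofs are in Appendices A and B.

### 3.1 Fitting a wrapper with a certificate

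The *closed cell* $C_k(v)$ is the set of inputs $x$ for which $k$ is the first maximizer of $s(x)$ within its block, and $s_k(x)+v_k\ge s_l(x)+v_l$ for all $l$. It contains $\{x:\kappa_v(x)=k\}$.

**Proposition 1 (Cell containment).** *For all $v,v^*\in V$, there is a block $G$ such that $\kappa_{v^*}=k$ on $C_k(v)$ for every $k\in G$.*

This is a familiar maximum principle from tropical convexity. It shows that a shift with a costly cell in every block certifies that all wrappers are costly. Such a certificate can be computed together with a nearly matching wrapper.

**Proposition 2 (Fit and certificate).** *Given inputs $x_1,\dots,x_n$ and costs $c_{iy}\in\{0,\dots,B\}$, one can compute, in time polynomial in $n$ and $B$, a wrapper $f$, a shift $v$ and an integer $\tau\ge0$ such that:*

1. *$\sum_i c_{i,f(x_i)}\le K\tau$;*
2. *every block contains a label $k$ with $\sum_{i:\,x_i\in C_k(v)}c_{iy}\ge\tau$ for all $y$.*

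For $0$–$1$ costs on a sample that some wrapper fits exactly, Proposition 1 forces $\tau=0$. Then $f$ fits the sample exactly too.

### 3.2 Noise-tolerant learning bound

**Theorem 1 (Proper learning).** *Given $\varepsilon,\delta\in(0,1)$, $\eta\in[0,1]$ and query access to any predictor $f_0$, a proper learner runs in time polynomial in $1/\varepsilon$ and $\log(1/\delta)$ and has the following guarantee. For every target distribution, with probability at least $1-\delta$, its output satisfies*
$$R(\hat f)\le\min\{\eta,R(f_0)\}+K\Big(a_{\rm MR}+\mathbb E\big(\nu(X)-\eta\big)_+\Big)+\varepsilon .$$

**Corollary 1 (Three regimes).** *The learner achieves:*

- *(a) $R(\hat f)\le\eta+\varepsilon$, if $a_{\rm MR}=0$ and $\nu\le\eta$ almost surely;*
- *(b) $R(\hat f)\le R(f_0)+Ka_{\rm MR}+\varepsilon$, by taking $\eta=1$;*
- *(c) $R(\hat f)\le K\inf_{f\in\mathcal F_{\rm MR}}R(f)+\varepsilon$, by taking $\eta=0$.*

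Part (a) includes Massart noise with any number of target classes. Part (b) needs neither a margin nor a noise bound.

**Remark 1.** The factor $K$ in (c) cannot be made constant unless $\mathsf{NP}=\mathsf{RP}$. Take $A=M=I$ and $b=0$. Encode a Boolean example by one score $1/2$ and, for each literal, a score indicating that the literal is false. Every conjunction is then a wrapper. Sorting the possible shifted scores shows that every binary wrapper is a decision list, hence a halfspace. For every constant $\gamma>0$, it is NP-hard to find a halfspace of accuracy $1/2+\gamma$ given that some conjunction has accuracy $1-\gamma$ [20].

## 4 Matching Lower Bound on Every Other Mask

We turn to question ②. Proofs are in Appendix C.

### 4.1 One affine dependency encodes a clique

**Theorem 2 (Hardness for every source).** *Let $(A,b)$ be any non-degenerate source and $M$ any non-simplicial mask of prompt rank $r$. Given these, a graph on $Q$ vertices and an integer $1\le N\le r/8$, one can construct in polynomial time a two-class sample such that*
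$$\text{some wrapper fits the sample exactly}\iff\text{the graph has an $N$-clique}.$$
*The sample has $O(r^2Q^2)$ points. Their bit length is polynomial in $\log Q$ and the size of $(A,b,M)$.*

### 4.2 The learning exponent

Let $e(A,b,M)$ be the infimum of the numbers $e\ge0$ with the following property. Some proper learner runs in time $O((\ell/\varepsilon)^e)$ and reaches error $\varepsilon$ with probability $2/3$ on every two-class distribution labeled by a wrapper. The hidden constant may depend on the source and the mask.

We use the randomized Exponential Time Hypothesis (ETH) through one consequence [21]. For some $\epsilon_0>0$, no bounded-error algorithm decides 3-colorability of $n$-vertex graphs in time $O(2^{\epsilon_0n})$.

**Corollary 2 (Simplex dichotomy).** *Under randomized ETH, there are absolute constants $c,C>0$ such that, for every non-degenerate source and every mask,*
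$$e(A,b,M)\le C\quad\text{if the mask is simplicial},\qquad cr-1\le e(A,b,M)\le Cr\quad\text{otherwise}.$$
*In particular, suppose that the rows of $AM$ are in general position. Then the exponent lies between $cp-1$ and $Cp$ for $1\le p\le K-2$, and is at most $C$ for $p\ge K-1$.*

## 5 On Choosing the Mask in Practice

**Input-side trade-off.** The statistical analysis of [2] charges for each prompt parameter. Computation can favor more parameters. Every non-degenerate source has $K-1$ input coordinates whose mask gives $V=\mathbb R^K$. This mask is simplicial, and its wrapper class contains that of every other mask. An unrestricted output mapping already contributes order $K$ to the sample bound of [2], so the enlargement changes that bound by at most logarithmic factors.

**Deep sources.** The proof of Theorem 1 uses the input only through its scores and the teacher's prediction. It therefore applies to any frozen network whose scores are available during training, when the learned transformation is a per-class logit bias.

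**Limitations and outlook.** The dichotomy concerns affine sources with known weights and unrestricted output mappings. The hard distributions are worst-case, and those of Appendix C.4 use exponentially separated scales. We have not optimized the polynomial in Theorem 1 or determined the best agnostic factor.

**Summary.** For a non-degenerate affine source, the prompt gradients determine the cost of finding a wrapper. A simplex permits polynomial-time learning under noise. Every other configuration has, up to constants, the exponent of exhaustive search.

## Appendix A. Proofs of Containment and Certified Fitting

**Proof roadmap.** We express "every cell is cheap" as $v<F(v)$ for a monotone operator $F$. The operator is modeled on that of [6, 7], with a weighted order statistic in place of a minimum. If this inequality has no solution, the reverse inequality does, and gives the certificate.

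### A.1 Proof of Proposition 1

Let $G$ be the first block on which $v^*-v$ is maximal. Take $k\in G$ and $x\in C_k(v)$. For every $l$,
$$s_k(x)+v^*_k-s_l(x)-v^*_l=\big[s_k(x)+v_k-s_l(x)-v_l\big]+\big[(v^*-v)_k-(v^*-v)_l\big],$$
and both brackets are nonnegative. If $l<k$ lies in $G$, the first is positive. If $l$ lies in an earlier block, the second is positive. Hence $\kappa_{v^*}(x)=k$. ∎

### A.2 Proof of Proposition 2

Put $\operatorname{cost}_k(v)=\min_y\sum_{i:\,x_i\in C_k(v)}c_{iy}$.

**Lemma 1.** *For each integer $0\le\tau\le nB$, one can find in polynomial time a shift $v$ satisfying one of the following:*

- *(A) $\operatorname{cost}_k(v)\le\tau$ for every $k$;*
- *(B) every block contains a label $k$ with $\operatorname{cost}_k(v)>\tau$.*

*Proof.* With one block, $v=0$ satisfies (A) or (B). Assume there are $m\ge2$ blocks, and identify $V$ with $\mathbb R^m$. Rescale so that the scores $s_{ik}=s_k(x_i)$ are integers. Choose an integer $D>\max_{i,k,l}|s_{il}-s_{ik}|$.

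**The operator.** For $k$ in block $G$, let $I_k$ contain the indices $i$ for which $k$ is the first maximizer of $s(x_i)$ in $G$. Set
$$t_{ik}(v)=\max_{l\notin G}(s_{il}+v_l)-s_{ik}.$$
Then $x_i\in C_k(v)$ exactly when $i\in I_k$ and $t_{ik}(v)\le v_G$.

List each $t_{ik}(v)$, $i\in I_k$, with multiplicity $c_{iy}$. Let $F_{ky}(v)$ be the $(\tau+1)$-st smallest entry, or $+\infty$ if the list has at most $\tau$ entries. Thus
$$\sum_{i:\,x_i\in C_k(v)}c_{iy}\le\tau\iff v_G<F_{ky}(v).$$
With $F_G=\min_{k\in G}\max_yF_{ky}$, condition (A) reads $v<F(v)$ and condition (B) reads $v\ge F(v)$, coordinatewise. Moreover,
$$F_G(v)>-D\quad\text{whenever $v_{G'}=0$ for some $G'\ne G$.}\tag{1}$$

**Existence.** Whether $F_G(v)$ is finite does not depend on $v$. If some $F_G$ is infinite, set $v_G=0$ and all other coordinates to $-D$. By (1), this satisfies (A).

Otherwise $F$ is continuous. Put $\Lambda(v)=\max_GF_G(v)$. Brouwer's theorem on $[-D,0]^m$ gives a point with
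$$v_G=\max\{-D,\ F_G(v)-\Lambda(v)\}\quad\text{for all }G.$$
Some coordinate of $v$ is zero. If $\Lambda(v)\le0$, then $v\ge F(v)$. If $\Lambda(v)>0$, each coordinate satisfies either $v_G=F_G(v)-\Lambda(v)<F_G(v)$, or $v_G=-D<F_G(v)$ by (1).

**Removing strictness.** By distributivity, each $F_G$ is a maximum of minima of terms $v_{G'}+c$ with integer $c$. At a solution of $v<F(v)$, select a maximizing minimum for each $G$. This gives a solvable system of strict difference constraints on $m$ variables, so every cycle has weight at least $1$. Subtracting $1/m$ from each edge creates no negative simple cycle. Hence $v+\frac1m\mathbf 1\le F(v)$ is solvable.

**Computation.** Sorting networks compute $F$ by a polynomial-size circuit whose gates are binary maxima, binary minima and additions of constants. Introduce a variable for each gate, and require it to be at most the gate's operation applied to its input variables. Each requirement is one or two max-atoms. Also require $v_G+1/m$ to be at most the variable of output $G$.

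By monotonicity, the solutions project exactly onto those of $v+\frac1m\mathbf 1\le F(v)$. Scaling by $m$ makes all constants integral. The inequality $v\ge F(v)$ is handled in the same way, after negating the variables and exchanging minima with maxima.

Fact 1 identifies a solvable system among the two. To solve it, replace each maximum in turn by an argument that preserves solvability. Then solve the resulting difference constraints by shortest paths. ∎

Apply Lemma 1 for $\tau=0,1,\dots$ until it returns (A), which happens by $\tau=nB$. Use that shift for $f$, and map each source label to a target label attaining its cost. Costs are nonnegative and hard-label cells lie in closed cells, so $f$ has total cost at most $K\tau$.

If $\tau>0$, the shift returned at $\tau-1$ satisfies the second claim. If $\tau=0$, every shift does. ∎

## Appendix B. Proof of the Learning Bound

**Proof roadmap.** We maintain an estimate $q$ of $\pi$, and apply Proposition 2 to the regrets that $q$ predicts. By Proposition 1, one certified cell has small true regret. So either the fitted wrapper is good, or one of a short list of tests exposes an error in $q$.

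### B.1 The algorithm

Let $\alpha=1/\lceil10K/\varepsilon\rceil$. Round $\eta$ up to a multiple of $\alpha$, which increases the claimed bound by at most $\alpha$. Put
$$\Delta=a_{\rm MR}+\mathbb E(\nu(X)-\eta)_+.$$
Write $e_y$ for the standard basis vectors of $\mathbb R^{K_{\rm T}}$. Start from $q\equiv0$. All coordinates of $q$ will remain in $[0,1]\cap\alpha\mathbb Z$.

For the current $q$, define
$$m(x)=\max\{1-\eta,\ \max_yq_y(x)\},\qquad c(x,y)=m(x)-q_y(x)\in[0,1].$$
If $\max_yq_y(x)>1-\eta$, let $\psi(x)=e_y$ for the first maximizer $y$. Otherwise let $\psi(x)=0$. For a vector-valued function $\phi$, put
$$\langle\phi\rangle=\mathbb E\big[\phi(X)\cdot(e_Y-q(X))\big]=\mathbb E\big[\phi\cdot(\pi-q)\big].$$

Each round has three steps.

1. Draw $n$ fresh examples. Apply Proposition 2 to the integer costs $c(x_i,y)/\alpha$, obtaining $f,v,\tau$.
2. On the same examples, estimate $\langle\phi\rangle$ for the tests $\phi=-e_{f(\cdot)}$, $\phi=e_{f_0(\cdot)}$, and $\phi=\mathbf 1_{C_k(v)}(e_y-\psi)$ for all $k,y$.
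3. If all estimates are at most $3\alpha$, output $f$. Otherwise choose a test with a larger estimate, and replace $q$ by $q+\alpha\phi$, clipped coordinatewise to $[0,1]$.

The value of $q$ at a new input is computed by replaying the updates.

### B.2 Proof of Theorem 1

**Sampling error.** Condition on the previous rounds, so that $q$ is fixed. Consider the functions $c(x,f(x))$ and $\mathbf 1_{C_k(v)}(x)c(x,y)$, together with the integrands of all tests, over all choices of $f,v,k,y$. They are bounded by $2$ in absolute value.

On $n$ inputs, all cells are determined by the position of each difference $v_k-v_l$ among $n$ thresholds. These functions therefore take at most $5KK_{\rm T}^K(2n+1)^{K^2}$ value vectors on any $n$ examples.

By Massart's finite-class lemma and the Rademacher deviation bound [24, Chapter 3], a polynomial $n$ makes all their empirical means $\alpha$-accurate, except with probability $\delta\alpha^2$. With probability at least $1-\delta$, this holds in each of the first $\alpha^{-2}$ rounds. We work on this event.

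**Termination.** An update uses a test with $\langle\phi\rangle>2\alpha$ and $\|\phi\|_2^2\le2$. Clipping does not increase the distance to $\pi$. Hence $\mathbb E\|q-\pi\|_2^2$ falls by at least
$$2\alpha\langle\phi\rangle-2\alpha^2>2\alpha^2.$$
It is initially at most $1$. So there are at most $1+1/(2\alpha^2)\le\alpha^{-2}$ rounds, and the running time is polynomial.

**Bounding the certificate.** In the last round, every test of step 2 has $\langle\phi\rangle\le4\alpha$. Put
$$m^*=\max\{1-\eta,1-\nu\}=1-\nu+(\nu-\eta)_+.$$
The quantity $m+\psi\cdot(\pi-q)$ equals either $1-\eta$ or a coordinate of $\pi$, so it is at most $m^*$. Rearranging gives, for all $x$ and $y$,
$$c(x,y)\le(e_y-\psi(x))\cdot(\pi(x)-q(x))+m^*(x)-\pi_y(x).\tag{2}$$

Fix any wrapper $f^*$. By Propositions 1 and 2, there is a cell $C=C_k(v)$ on which $f^*$ equals a constant $y$, and for which $\mathbf 1_Cc(\cdot,y)$ has empirical mean at least $\alpha\tau/n$. Integrate (2) over $C$, and use $m^*\ge\pi_{f^*}$ outside $C$:
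$$\frac{\alpha\tau}{n}\le\alpha+4\alpha+\mathbb E[m^*-\pi_{f^*}]=5\alpha+R(f^*)-\mathbb E\nu+\mathbb E(\nu-\eta)_+.$$
Taking the infimum over $f^*$ gives $\alpha\tau/n\le\Delta+5\alpha$. The first claim of Proposition 2 now yields
$$\mathbb E\,c(X,f(X))\le K(\Delta+5\alpha)+\alpha.$$

**Bounding the risk.** The test $e_{f_0}$ gives $\mathbb Eq_{f_0}\ge1-R(f_0)-4\alpha$. Since $m\ge\max\{1-\eta,q_{f_0}\}$, we get
$$1-\mathbb Em\le\min\{\eta,R(f_0)\}+4\alpha.$$
The test $-e_f$ gives $R(f)\le1-\mathbb Eq_f+4\alpha$. Therefore
$$R(f)\le1-\mathbb Em+\mathbb E\,c(X,f(X))+4\alpha\le\min\{\eta,R(f_0)\}+K\Delta+(5K+9)\alpha.$$
Including the rounding of $\eta$, the additive error is at most $(5K+10)\alpha\le\varepsilon$. ∎

## Appendix C. Proof of the Lower Bound

**Proof roadmap.** Lemma 2 shows that data can impose comparisons between maxima of shifts, although the output mapping is free. Lemma 3 encodes a clique in pairs of readings, provided that each pair has a small sum. We then derive these sum bounds from a single affine dependency, using one construction for large support and another for small support.

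### C.1 Imposing comparisons through data

Choose a set $J$ of $r+2$ labels whose rows of $AM$ are distinct and affinely span all rows. Up to scale, they have one affine dependency. Splitting it by sign shows that the restriction of $V$ to $J$ is the hyperplane
$$\sum_{k\in P}\lambda_kv_k=\sum_{k\in P'}\lambda_kv_k.\tag{3}$$
Here $P,P'\subseteq J$ are disjoint, and the weights on each side are positive and sum to one. Take $|P|\ge|P'|$. The rows are distinct, so $|P|\ge2$. The coordinates in $Z=J\setminus(P\cup P')$ are unconstrained.

Put $\operatorname{spread}(v)=\max_Jv-\min_Jv$. Each coordinate outside $J$ is a fixed affine combination of those in $J$. So we can compute $L\ge0$ such that
$$v_l\le\max_Jv+L\operatorname{spread}(v)\qquad\text{for all }v\in V,\ l\notin J.$$

Fix a coloring $\chi:J\to\{+,-\}$ that uses both colors. The colors serve as the two target classes. A *comparison* is an inequality
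$$\max_{k\in S}(v_k+c_k)\ge\max_{k\in S'}(v_k+c_k),$$
where $S,S'\subseteq J$ are nonempty, monochromatic and of opposite colors.

**Lemma 2.** *Given a list of comparisons and $D\ge1$ bounding the absolute values of their constants, one can construct a sample in polynomial time such that:*

- *(a) if some $v\in V$ with $\operatorname{spread}(v)<D$ satisfies all comparisons strictly, then some wrapper fits the sample;*
- *(b) if $h\circ\kappa_v$ fits the sample, then $v$ satisfies all comparisons.*

*Proof.* Add the comparison $v_k+D\ge v_l$ for every ordered pair of oppositely colored labels. For each comparison, form a *template* in $\mathbb Q^J$ of class $\chi(S)$. It has entries $c_k$ on the *listed* labels $S\cup S'$, and $-4D$ elsewhere. For each $k\in J$, also form a singleton template of class $\chi(k)$, which lists only $k$, with entry $0$.

Put $H=(L+3)D$. Extend each template to two vectors in $\mathbb Q^K$. In the *high* copy, all entries outside $J$ equal $-H$. In the *low* copy, they equal $-H-6D$. By non-degeneracy, we can compute inputs with these scores, up to additive constants. In both parts, normalize $\max_Jv=0$.

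(a) After shifting, listed labels score more than $-2D$, and all other labels score at most $-3D$. So the winner is listed. All comparisons, including the added ones, are strict, so the winner has the right color. Any extension of $\chi$ therefore serves as $h$.

(b) Suppose that a label outside $J$ wins a low copy. Then $\max_{l\notin J}v_l-H-6D\ge-4D$. In every high copy, the best outside label therefore scores at least $2D$, while labels in $J$ score at most $D$. The same outside label then wins all high copies, although both classes occur among them. This is impossible, so all low copies are won within $J$. We use only these copies from now on.

Choose $k^*\in J$ with $v_{k^*}=0$. Its singleton template gives $h(k^*)=\chi(k^*)$.

Let $k$ have the opposite color. The template of $v_k+D\ge v_{k^*}$ is won by $k$ or $k^*$, and its class excludes $k^*$. Thus $h(k)=\chi(k)$ and $v_k\ge-D$.

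Fix such a $k$, and let $k'$ have the color of $k^*$. The same argument for $v_{k'}+D\ge v_k$ gives $h(k')=\chi(k')$ and $v_{k'}\ge-2D$.

Hence $h=\chi$ on $J$, and in every template the listed labels score at least $-3D>-4D$. The winner of a comparison template is therefore listed and has color $\chi(S)$. It lies in $S$, which proves the comparison. ∎

### C.2 Encoding vertices in registers

Color $P$ positive and $P'$ negative, and put $o=\max_{k\in P'}v_k$. A *reading* is a fixed positive multiple of $v_k-o$, for a positive label $k$. Any disjunction of lower bounds on readings is a comparison with $S'=P'$.

We use $N$ *registers* $(U_j,W_j)$, formed from readings of $2N$ distinct labels. Identify the graph's vertices with $[Q]$, and put $\xi=1/(8(r+2))$. For each $j$, impose
$$U_j\ge1-\xi,\qquad W_j\ge-Q-\xi,\qquad \big[U_j\ge t+1-\xi\ \text{ or }\ W_j\ge-t-\xi\big]\quad(1\le t<Q).\tag{R}$$
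For all $i<j$ and all ordered pairs $(t,t')$ of equal or non-adjacent vertices, impose
$$U_i\ge t+\tfrac12\ \text{ or }\ W_i\ge-t+\tfrac12\ \text{ or }\ U_j\ge t'+\tfrac12\ \text{ or }\ W_j\ge-t'+\tfrac12.\tag{E}$$

**Lemma 3.**

- *(a) If $z_1,\dots,z_N$ form a clique and $U_j=-W_j\in[z_j,z_j+\xi)$ for all $j$, then (R) and (E) hold strictly.*
- *(b) Under (R), each $j$ has a vertex $z_j$ with $U_j\ge z_j-\xi$ and $W_j\ge-z_j-\xi$. If also $U_j+W_j\le1/8$, then*
$$U_j\le z_j+\tfrac14,\qquad W_j\le-z_j+\tfrac14.\tag{4}$$
- *(c) If (E) holds and (4) holds for all $j$, then $z_1,\dots,z_N$ form a clique.*

*Proof.* (a) The first two inequalities of (R) are immediate. In its disjunction, use $U_j$ if $t<z_j$ and $W_j$ otherwise. In (E), we have $(t,t')\ne(z_i,z_j)$, say $t\ne z_i$. Use $U_i$ if $t<z_i$ and $W_i$ if $t>z_i$.

(b) Take the largest $z_j\in[Q]$ with $U_j\ge z_j-\xi$. Then (R) gives the lower bound on $W_j$. Subtracting each lower bound from $U_j+W_j\le1/8$ gives (4).

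(c) If $z_i,z_j$ were equal or non-adjacent, (4) would contradict (E) for $(t,t')=(z_i,z_j)$. ∎

### C.3 Proof of Theorem 2 when $|P|\ge2N$

Color $Z$ negative. Use the readings $\lambda_k(v_k-o)$ for $k\in P$. Place $2N$ of them in registers, and require each remaining one to be at least $-\xi$.

**From a clique to a shift.** Given a clique $z$, set $v=0$ on $P'\cup Z$. Set $U_j=z_j$ and $W_j=-z_j$, and make the remaining readings zero. The readings sum to zero, so (3) holds. All comparisons are strict by Lemma 3(a).

**From a shift to a clique.** Suppose that $v\in V$ satisfies the comparisons. By (3), the readings sum to $\sum_{k\in P'}\lambda_kv_k-o\le0$. By Lemma 3(b), every register has sum at least $-2\xi$. Hence $U_j+W_j\le|P|\xi\le1/8$ for every $j$, and Lemma 3 gives a clique.

### C.4 Proof of Theorem 2 when $|P|<2N$

Now $|Z|\ge r+2-2|P|>4N$. We store all $N$ vertices as the digits of one number, and read them off in turn.

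Fix $k_0\in P$, and put
$$\lambda=\lambda_{k_0},\qquad \mu=1-\lambda>0,\qquad \rho=\frac{\xi\lambda\mu}{4Q},\qquad \sigma_j=\rho^j,\qquad \zeta=\frac{\sigma_N}{8N}.$$
Choose $2N$ labels of $Z$, color them positive, and denote their shifts by $u_j,w_j$ for $j\in[N]$. Color the rest of $Z$ negative, and give each chosen label its own negative *twin* in $Z$. The registers are
$$U_j=\lambda(u_j-o)/\sigma_j,\qquad W_j=\mu(w_j-o)/\sigma_j.$$

Let $u$ be one of these $2N$ shifts, with twin shift $u'$. Let $E$ be a maximum of positive-label shifts plus constants. We write $u\preceq E$ for the two comparisons
$$u'+\zeta/2\ge u,\qquad E+\zeta/2\ge u'.$$
Together they imply $u\le E+\zeta$. Both are strict if $u'=u\le E$.

In addition to (R) and (E), impose $u_1\preceq v_{k_0}$, and $w_1\preceq v_k$ for all $k\in P\setminus\{k_0\}$. For $j<N$ and $t\in[Q]$, impose
$$u_{j+1}\preceq\max\Big\{u_j-\frac{t\sigma_j}{\lambda},\ \ w_j+\frac{(t-\frac12)\sigma_j}{\mu}\Big\},\tag{5}$$
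$$w_{j+1}\preceq\max\Big\{w_j+\frac{t\sigma_j}{\mu},\ \ u_j-\frac{(t+\frac12)\sigma_j}{\lambda}\Big\}.\tag{6}$$

**From a clique to a shift.** Given a clique $z$, put $T_j=\sum_{i=j}^Nz_i\sigma_i$ and $T_{N+1}=0$. Set
$$u_j=T_j/\lambda,\qquad w_j=-T_j/\mu.$$
Give each twin the shift of its partner. Set $v_{k_0}=u_1$ and $v_k=w_1$ on the rest of $P$. Set all other shifts in $J$ to zero. Then $o=0$, and (3) holds because $\lambda u_1+\mu w_1=0$.

We have
$$0\le T_{j+1}\le2Q\rho\sigma_j=\xi\lambda\mu\sigma_j/2.$$
Hence $U_j=-W_j\in[z_j,z_j+\xi)$, and Lemma 3(a) applies.

In (5), the first entry is at least $u_{j+1}$ when $t\le z_j$. When $t>z_j$, the second entry is
$$\frac{\sigma_j}{\mu}\Big(W_j+t-\frac12\Big)\ge\frac{\sigma_j}4\ge u_{j+1}.$$
In (6), the first entry is at least $w_{j+1}$ when $t\ge z_j$. When $t<z_j$, the second entry is positive, while $w_{j+1}\le0$. All comparisons are therefore strict.

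**From a shift to a clique.** Let $v\in V$ satisfy the comparisons, and normalize $o=0$. We show by induction that
$$\lambda u_j+\mu w_j\le j\zeta.\tag{7}$$
For $j=1$, equation (3) gives
$$\lambda u_1+\mu w_1\le\sum_{k\in P}\lambda_kv_k+\zeta=\sum_{k\in P'}\lambda_kv_k+\zeta\le\zeta.$$

Assume (7) for $j$. Then $U_j+W_j\le j\zeta/\sigma_j\le1/8$, so (4) holds for $j$. If $j<N$, take $t=z_j$ in (5) and (6). By (4), both second entries are at most $-\sigma_j/4$. After adding $\zeta$, they are still at most $-\sigma_j/8$. On the other hand, (R) gives
$$u_{j+1}>0,\qquad w_{j+1}\ge-\frac{2Q\sigma_{j+1}}{\mu}=-\frac{\xi\lambda\sigma_j}{2}>-\frac{\sigma_j}{8}.$$
So both inequalities must hold through their first entries:
$$u_{j+1}\le u_j-z_j\sigma_j/\lambda+\zeta,\qquad w_{j+1}\le w_j+z_j\sigma_j/\mu+\zeta.$$
Adding these with weights $\lambda$ and $\mu$ proves (7) for $j+1$. Thus (4) holds for all $j$, and Lemma 3(c) gives a clique.

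**Completing the reduction.** In both cases there are $O(r^2Q^2)$ comparisons. Their constants have bit length polynomial in $\log Q$ and the size of $(A,b,M)$. The constants, and the shifts on $J$ built from a clique, have absolute value at most $2(Q+1)/\min_{k\in P}\lambda_k$. Lemma 2 with $D=5(Q+1)/\min_{k\in P}\lambda_k$ therefore proves Theorem 2. ∎

### C.5 Proof of Corollary 2

**Upper bounds.** The simplicial case is Corollary 1(c). Otherwise $r\ge1$. On $n$ examples, the source labels are constant on each face of an arrangement of at most $n\binom K2$ hyperplanes in the $r$-dimensional space $V/\mathbb R\mathbf 1$. Enumerate the faces by linear programming, and use the majority relabeling on each. For a fixed source, this minimizes empirical risk in time $n^{O(r)}\operatorname{poly}(\ell)$. By [2, Corollaries 2 and 3], $n=\widetilde O(\varepsilon^{-2})$ examples suffice.

**Lower bound.** The claim is trivial for $r<8$ if $c\le1/8$. Otherwise let $N=\lfloor r/8\rfloor$, and use the standard reduction from 3-colorability to Clique (cf. [22]). Split the $n$ vertices into $N$ nearly equal groups. Create one vertex for each proper coloring of each group, and join compatible colorings of different groups. The new graph has $Q\le N3^{\lceil n/N\rceil}$ vertices. It has an $N$-clique exactly when the original graph is 3-colorable.

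Apply Theorem 2. Following [23], run a proper learner of exponent $e$ on the uniform distribution over the sample, stopping it at its time bound. Take $\varepsilon$ to be half the reciprocal of the sample size. If a clique exists, the output fits the whole sample with probability at least $2/3$. Otherwise no wrapper fits it.

For the fixed source, $1/\varepsilon=O(Q^2)$ and $\ell=\operatorname{polylog}Q$. Constructing the sample, learning and checking the output thus take time $O(Q^{C_0(e+1)})$, with $C_0$ absolute. Randomized ETH gives
$$\frac{C_0(e+1)\log_23}{N}\ge\epsilon_0.$$
Since $N\ge r/16$, we obtain $e\ge cr-1$ for an absolute $c>0$.

Finally, $K$ rows in general position in $\mathbb R^p$, with $p\ge1$, are distinct and have $r=\min\{p,K-1\}$. They form a simplex exactly when $p\ge K-1$. ∎
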